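# On the Characterization of Bregman-Type Distances with a Quadratic Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Burachik and Martínez-Legaz attached Bregman-type distances to maximally monotone operators and characterized the classical Bregman distances. We study the corresponding question for their distances, in separable infinite-dimensional Banach spaces. On a weakly compact convex set, let a bifunction $D$ vanish on the diagonal and dominate the squared distance of some continuous norm. We prove that $D$ is the Bregman-type distance of a weak-to-norm continuous operator if and only if it is weakly lower semicontinuous and convex in its first argument. One operator and its Fitzpatrick function always suffice. We also prove that, on the whole of any such space, $\|x-y\|^2$ is exactly the Fitzpatrick distance of a Lipschitz monotone operator. In finite dimensions only Euclidean norms have this property. Finally, suppose that a point-to-point operator on a reflexive space generates a distance equivalent to $\|x-y\|^2$ on bounded sets, through a representation that is bounded on bounded sets. Then the $n$-dimensional quotients of the space are $O(\log n)$-Euclidean, and this order is attained.

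## 1 Introduction

A differentiable convex function $f$ on a Banach space $X$ induces the Bregman distance
$$D_f(x,y):=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle .$$
Looking for distances suited to monotone variational inequalities, Burachik and Martínez-Legaz [6] replaced $f$ by a convex representation $h$ of a maximally monotone operator $S$. For a point-to-point operator $T$, their distance is
$$\mathcal D_T^h(x,y):=h(x,Ty)-\langle x,Ty\rangle .$$
The canonical choice is to take $T=S$ and to let $h$ be the Fitzpatrick function. This gives the *Fitzpatrick distance*
$$\mathcal D_S(x,y)=\sup_{z\in X}\,\langle x-z,\,Sz-Sy\rangle . \tag{1.1}$$

The same paper characterizes the classical distances $D_f$. The decisive condition is that the gradient in the first argument be additively separable [6, Theorem 4.1]. This is a severe restriction; for instance, $\|x-y\|^2$ is a classical Bregman distance only in Hilbert spaces. It leaves open which bifunctions the new construction produces.

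Particular cases have been computed. Linear operators are treated in [6], on the basis of [1]. Burachik, Dao and Lindstrom studied distances associated with the entropy, as well as coercivity, envelopes and proximity operators [3, 4]. Related loss functions appear in [10], and a different operator-based divergence appears in [12]. We know of no earlier result that realizes a general prescribed bifunction in the form (1.1).

Formula (1.1) produces a function of two points from an operator of one point, so one might expect rigidity. We show that there is very little when $X$ is separable and infinite-dimensional. Let $C$ be weakly compact and convex. Let $D$ vanish on the diagonal of $C\times C$ and satisfy $D(x,y)\ge\|x-y\|_0^2$ for some continuous norm $\|\cdot\|_0$. Theorem 4.2 states that $D$ is the Bregman-type distance of a weak-to-norm continuous operator exactly when it is weakly lower semicontinuous and convex in its first argument. In that case it is even a Fitzpatrick distance. Thus, within this class, no condition takes the place of additive separability.

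For jointly convex, lower semicontinuous distances dominating a multiple of $\|x-y\|^2$, it is enough that the convex set $C$ be closed and bounded. This covers the Kullback–Leibler and squared Hellinger distances between probability densities. For the squared norm no boundedness is needed: every separable infinite-dimensional Banach space has a Lipschitz monotone operator with
$$\mathcal D_S(x,y)=\|x-y\|^2\qquad\text{for all }x,y\in X .$$

Geometric restrictions return if $X$ is reflexive, $T=S$ is point to point, and $h$ is bounded on bounded sets. A distance equivalent to $\|x-y\|^2$ on bounded sets then forces $X$ to be Hilbertian up to a logarithm, and an example shows that the logarithm is needed.

Section 2 collects definitions and known facts. Section 3 contains the basic construction and applies it to the squared norm. Section 4 gives the characterization, and Section 5 deals with bounded representations.

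## 2 Preliminaries

Throughout, $X$ is a real Banach space with dual $X^*$ and closed unit ball $B_X$. Both norms are denoted by $\|\cdot\|$, and $t_+:=\max\{t,0\}$. We abbreviate lower semicontinuous to lsc.

**Definition 2.1** Let $S:X\rightrightarrows X^*$ be maximally monotone. The family $\mathcal H(S)$ consists of the convex, norm$\times$weak$^*$ lsc functions $h:X\times X^*\to\mathbb R\cup\{+\infty\}$ such that $h(x,v)\ge\langle x,v\rangle$, with equality exactly when $v\in Sx$.

As in [6], $\mathcal D_T^h(x,y)$ is understood to be $+\infty$ if $x$ is outside the domain of $S$.

**Fact 2.2** The following results are known.

(i) The Fitzpatrick function $\mathcal F_S(x,v):=\langle x,v\rangle+\sup_{z,\,w\in Sz}\langle x-z,w-v\rangle$ is the smallest element of $\mathcal H(S)$ [7].

(ii) A continuous monotone operator $S:X\to X^*$ is maximally monotone. A coercive maximally monotone operator on a reflexive space is onto (see [5]).(iii) (Mignot; see [11, Theorem 12.65].) In finite dimensions, a maximally monotone operator $R$ is differentiable at almost every interior point $v$ of its domain. That is, $Rv=\{y\}$ and, for some linear map $A$, one has $z=y+Au+o(\|u\|)$ uniformly for $z\in R(v+u)$.

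For a continuous monotone $S:X\to X^*$ we write
$$E_S(d,y):=\mathcal D_S(y+d,y)=\sup_{z\in X}\{\langle d,Sz-Sy\rangle-\langle z-y,Sz-Sy\rangle\}.$$
Clearly $E_S\ge0$, $E_S(0,y)=0$ and $E_{S_1+S_2}\le E_{S_1}+E_{S_2}$. Moreover, for $\nu>0$, the bound $E_S(d,y)\le\|d\|^2/(4\nu)$ holds for all $d,y$ if and only if
$$\langle z-y,Sz-Sy\rangle\ge\nu\|Sz-Sy\|^2\qquad\text{for all }y,z\in X. \tag{2.1}$$

**Definition 2.3** An operator $S:X\to X^*$ is *elementary* if it satisfies (2.1) for some $\nu>0$ and takes values in a finite-dimensional subspace $V$ of $X^*$.

In this case $\nu\|Sz-Sy\|\le\sup\{\langle z-y,v\rangle: v\in V,\ \|v\|\le1\}$. Hence $S$ is Lipschitz, weak-to-norm continuous, and constant along every direction that annihilates $V$. Sums of elementary operators are elementary.

**Definition 2.4** A real function on $X$ is *cylindrical* if it is a Lipschitz function of finitely many functionals $\zeta_1,\dots,\zeta_m\in X^*$. A *profile* is a function $k:X\times\mathbb R\to\mathbb R$ such that $k(p,s)$ is nondecreasing in $s$ and is a Lipschitz function of $(\langle p,\zeta_1\rangle,\dots,\langle p,\zeta_m\rangle,s)$. With a profile we associate
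$$K(\tau,p,s):=\sup_{s'\in\mathbb R}\,(s'-s)\big(\tau-k(p,s')+k(p,s)\big).$$

Thus $K$ is the Fitzpatrick distance of the scalar operator $k(p,\cdot)$. In particular, $K\ge0$ and $K(0,p,s)=0$.

## 3 Prescribing a Fitzpatrick Distance

### 3.1 The Basic Construction

Adding two operators may add their distances. We need an operation that takes the *maximum* instead. It uses one new direction of the space, along which the old operator is replaced by its Yosida approximations. Inequality (3.4) below is an operator form of the classical joint convexity of the Moreau envelope in the point and the parameter.

**Lemma 3.1** *Let $X$ be infinite-dimensional. Let $S$ be elementary, $\psi\in X^*$, $k$ a profile, $B\subset X$ bounded and $\varepsilon\in\,]0,1[$. There exist an elementary operator $\widetilde S$, maps $p:X\to X$ and $s:X\to\mathbb R$, and a bounded set $B'$ with the following properties.*

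(a) *For all $d,y\in X$,*
$$E_{\widetilde S}(d,y)\le\max\big\{E_S(d,p(y)),\ K(\langle d,\psi\rangle,p(y),s(y))\big\}+\varepsilon\|d\|^2 .$$

(b) *For $y\in B$, the numbers $\|\widetilde Sy-Sy\|$, $\|p(y)-y\|$ and $|s(y)|$ are at most $\varepsilon$.*

(c) *For each $y\in B$ there is $z\in B'$ such that*
$$\|\widetilde Sz-\widetilde Sy-\psi\|\le\varepsilon,\qquad \langle z-y,\widetilde Sz-\widetilde Sy\rangle\le k(y,1)-k(y,0)+\varepsilon .$$

*Proof* It suffices to obtain the conclusions with $4\varepsilon$ in place of $\varepsilon$.

*Step 1: Normalization.* Choose a finite-dimensional subspace $V\subset X^*$ containing $\psi$, the range of $S$ and the functionals on which $k$ depends. Give $V$ an inner product $(\cdot|\cdot)$ whose norm satisfies $|\cdot|\ge\|\cdot\|$. Define $\Pi:X\to V$ by $(\Pi y|v)=\langle y,v\rangle$. This map is onto. Let $j:V\to X$ be a linear right inverse, so that $\langle jw,v\rangle=(w|v)$.

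The operator $\Pi$ is elementary, because $\langle y,\Pi y\rangle=|\Pi y|^2$. Replace $S$ by $S+\eta\Pi$, with $\eta>0$ small. This changes $S$ by at most $\varepsilon$ on $B$ and increases $E_S$ by at most $\varepsilon\|d\|^2$. Afterwards $\eta|\Pi(p'-p)|\le|Sp'-Sp|$. Consequently there are $\nu\in\,]0,1]$ and $\Lambda>0$ such that
$$\langle p'-p,Sp'-Sp\rangle\ge\nu|Sp'-Sp|^2,\qquad |k(p',s)-k(p,s)|\le\Lambda|Sp'-Sp|. \tag{3.1}$$

Fix $\rho>\sup\{|Sy|:y\in B\cup\{0\}\}$. For $y\in X$ and $\lambda\ge0$, the map $w\mapsto w-S(y-\lambda jw)$ is continuous and strongly monotone on $V$, with constant $1$. It has a unique zero $w_\lambda(y)$, which is continuous in $\lambda$ and satisfies $|w_\lambda(y)|\le|Sy|$. Monotonicity of $S$ between $y-\lambda jw_\lambda$ and $0$ gives
$$\lambda|w_\lambda|\,(|w_\lambda|-|S0|)\le\|y\|\,(|w_\lambda|+|S0|).$$
Hence $|w_\lambda(y)|\le\rho$ for all large $\lambda$.

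*Step 2: Definition of $\widetilde S$.* Put
$$L:=1+\frac{\|\psi\|^2}{\varepsilon}+\frac{2\Lambda^2}{\varepsilon\nu^2},\qquad \sigma:=\frac\varepsilon L,\qquad M:=\frac1\sigma\Big(2+\frac{1+\Lambda^2}{\varepsilon}\Big),$$
and $m(s):=L\min\{s,\sigma\}+\varepsilon s$. For a small $\delta>0$, let $a:\mathbb R\to[0,+\infty[$ equal $0$ for $s\le-3\delta$, equal $M(s+3\delta)^2/(4\delta)$ on $[-3\delta,-\delta]$, and equal $M(s+2\delta)$ for $s\ge-\delta$. This function is convex, and its derivative $\dot a$ is bounded and Lipschitz.

Since $X$ is infinite-dimensional, there are $e\in\ker\Pi$ and $\xi\in X^*$ with $\langle e,\xi\rangle=1$ and with $\kappa:=\|\xi\|$ as small as we wish. We shall choose first $\delta$ and then $\kappa$.

Given $y\in X$, put $s:=\langle y,\xi\rangle$ and $r:=\langle y,\psi\rangle$. Let $\lambda$ be the least number in $[a(s),+\infty[$ with $|w_\lambda(y)|\le\rho$, and put
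$$w:=w_\lambda(y),\qquad p:=y-\lambda jw,\qquad b:=\tfrac12(\rho^2-|w|^2).$$
Then $Sp=w$, $b\ge0$ and $(\lambda-a(s))b=0$. Define
$$t:=\dot a(s)b+k(p,s)+m(s)-r,\qquad \widetilde Sy:=w+s\psi+t\xi+\kappa r\psi .$$

Let $y'$ be a second point, with primed data. Write $\Delta y:=y'-y$, $\Delta w:=w'-w$, $\Delta k:=k(p',s')-k(p,s)$, and so on. By (3.1), there is $N$, independent of $\xi$, such that
$$\Delta\widetilde S=\Delta w+\Delta s\,\psi+u,\qquad \|u\|\le\kappa N(|\Delta w|+|\Delta s|+|\Delta r|). \tag{3.2}$$
In the pairing of $\Delta y$ with $\Delta\widetilde S$ the two terms $\Delta s\,\Delta r$ cancel, so
$$\langle\Delta y,\Delta\widetilde S\rangle=\langle\Delta y,\Delta w\rangle+\Delta s\,\Delta(\dot ab)+\Delta s\,\Delta k+\Delta s\,\Delta m+\kappa(\Delta r)^2. \tag{3.3}$$

Set $P:=\langle\Delta p,\Delta w\rangle$. From $y=p+\lambda jw$ we obtain
$$\langle\Delta y,\Delta w\rangle=P+\tfrac12(\lambda+\lambda')|\Delta w|^2-\Delta\lambda\,\Delta b .$$
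Complementarity gives $\Delta(\lambda-a)\,\Delta b\le0$. Convexity gives $\dot a(s)\Delta s\le\Delta a\le\dot a(s')\Delta s$, and since $b,b'\ge0$ this implies $\Delta a\,\Delta b\le\Delta s\,\Delta(\dot ab)$. Therefore
$$\langle\Delta y,\Delta w\rangle+\Delta s\,\Delta(\dot ab)\ge P+\tfrac12\big(a(s)+a(s')\big)|\Delta w|^2. \tag{3.4}$$
Finally, with $Q:=\Delta s\,(k(p,s')-k(p,s))\ge0$, we have
$$\Delta s\,\Delta k\ge Q-\Lambda|\Delta s||\Delta w|. \tag{3.5}$$

*Step 3: Proof of (a).* Fix $d\in X$, and put $\beta:=\varepsilon\nu^2/4$ and
$$Z:=\langle d,\Delta w+\Delta s\,\psi\rangle-\langle\Delta y,\Delta\widetilde S\rangle+\kappa(\Delta r)^2 .$$
We claim that
$$Z\le\max\{E_S(d,p),K(\langle d,\psi\rangle,p,s)\}+\varepsilon\|d\|^2-\beta\big(|\Delta w|^2+(\Delta s)^2\big). \tag{3.6}$$

Assume first that $s,s'\le\sigma$. Then $\Delta s\,\Delta m\ge L(\Delta s)^2$, and (3.3)–(3.5) yield
$$Z\le[\langle d,\Delta w\rangle-P]+\|d\|\|\psi\||\Delta s|+\Lambda|\Delta s||\Delta w|-L(\Delta s)^2 .$$
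The bracket is at most $E_S(d,p)$, and also at most $\|d\||\Delta w|-\nu|\Delta w|^2$. Combining these bounds with weights $1-\varepsilon\nu$ and $\varepsilon\nu$, we see that it is at most
$$E_S(d,p)+\tfrac\varepsilon2\|d\|^2-2\beta|\Delta w|^2 .$$
By the choice of $L$, the two middle terms add up to at most $\frac\varepsilon2\|d\|^2+\beta|\Delta w|^2+\frac L2(\Delta s)^2$. This proves (3.6) in the first case.

Assume now that $\max\{s,s'\}>\sigma$. Then $a(s)+a(s')\ge M\sigma$. Using $P\ge0$ and $\Delta s\,\Delta m\ge\varepsilon(\Delta s)^2$, we get
$$\begin{aligned}Z&\le[\Delta s\langle d,\psi\rangle-Q]+\|d\||\Delta w|+\Lambda|\Delta s||\Delta w|-\tfrac{M\sigma}2|\Delta w|^2-\varepsilon(\Delta s)^2\\ &\le K(\langle d,\psi\rangle,p,s)+\varepsilon\|d\|^2-|\Delta w|^2-\tfrac\varepsilon2(\Delta s)^2 .\end{aligned}$$
This completes the proof of (3.6).

For $d=0$, inequality (3.6) reads
$$\langle\Delta y,\Delta\widetilde S\rangle\ge\beta\big(|\Delta w|^2+(\Delta s)^2\big)+\kappa(\Delta r)^2 .$$
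Together with (3.2), this shows that $\widetilde S$ is elementary. For general $d$, (3.2) gives
$$\langle d,u\rangle\le\beta\big(|\Delta w|^2+(\Delta s)^2\big)+\kappa(\Delta r)^2+\Big(\frac{\kappa^2N^2}{2\beta}+\frac{\kappa N^2}4\Big)\|d\|^2 .$$
Take $\kappa$ so small that the last coefficient is at most $\varepsilon$. Adding this inequality to (3.6) and taking the supremum over $y'$ proves (a).

*Step 4: Proof of (b) and (c).* Take $\kappa$ so small that $|s|\le\delta$ on $B$. For $y\in B$ we have $|w_{a(s)}(y)|\le|Sy|<\rho$, so $\lambda=a(s)\le3M\delta$. Hence
$$\|p-y\|\le3M\delta\|j\|\rho,\qquad |w-Sy|\le\|p-y\|/\nu .$$
The numbers $t$ and $r$ are bounded on $B$ independently of $\xi$. Thus (b) holds for small $\delta$ and $\kappa$.

For $y\in B$ define
$$z:=y+Mjw+\theta e,\qquad \theta:=1-M\langle jw,\xi\rangle .$$
These points form a bounded set $B'$. We have $\langle z,\xi\rangle=s+1$ and $a(s+1)=a(s)+M$, so $z-a(s+1)jw=p+\theta e$. Since $e$ annihilates $V$, we also have $S(p+\theta e)=w$. The data of $y':=z$ are therefore
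$$s'=s+1,\qquad w'=w,\qquad p'=p+\theta e,\qquad r'=r+M(w|\psi).$$
By (3.2), $\|\Delta\widetilde S-\psi\|\le\kappa N(1+M\rho|\psi|)$. The first two terms on the right of (3.3) vanish, and $k(p',\cdot)=k(p,\cdot)$. Hence
$$\langle\Delta y,\Delta\widetilde S\rangle\le k(p,s+1)-k(p,s)+2\varepsilon+L\delta+\kappa(M\rho|\psi|)^2 .$$
As $k$ is Lipschitz, (c) follows on taking $\delta$ and then $\kappa$ small enough. $\square$

We shall iterate Lemma 3.1 as follows.

**Lemma 3.2** *Let $S_0:=0$ and $B_0:=B_0':=\emptyset$. For $n\ge1$, let $S_n$ and $B_n'$ be obtained from $S_{n-1}$ by Lemma 3.1, with data $\psi_n,k_n,B_n,\varepsilon_n$. Assume that*
$$B_n=R_nB_X\supset B_{n-1}\cup B'_{n-1},\qquad R_n\ge n,\qquad \varepsilon_n\le2^{-n}/R_n. \tag{3.7}$$
*Then $S_n$ converges uniformly on bounded sets to a maximally monotone operator $S:X\to X^*$, which is weak-to-norm continuous on bounded sets. For all $d,y\in X$,*
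$$\limsup_n\,[\langle d,\psi_n\rangle-k_n(y,1)+k_n(y,0)]\le E_S(d,y)\le\liminf_nE_{S_n}(d,y). \tag{3.8}$$

*Proof* By Lemma 3.1(b), the limit exists and $\|S-S_n\|\le2^{-n}/R_{n+1}$ on $B_{n+1}$. Monotonicity and the stated continuity pass to the limit, and Fact 2.2(ii) gives maximality. The second inequality in (3.8) follows from pointwise convergence.

For the first one, take $n$ with $y\in B_n$, and let $z\in B_{n+1}$ be given by Lemma 3.1(c). Then
$$\langle y+d-z,S_nz-S_ny\rangle\ge\langle d,\psi_n\rangle-k_n(y,1)+k_n(y,0)-\varepsilon_n(1+\|d\|).$$
Replacing $S_n$ by $S$ changes the left side by at most $2^{1-n}(\|d\|+2R_{n+1})/R_{n+1}$, which tends to $0$. $\square$

### 3.2 The Squared Norm

**Theorem 3.3** *Let $X$ be a separable infinite-dimensional Banach space. There is a Lipschitz, maximally monotone operator $S:X\to X^*$ such that*
$$\mathcal D_S(x,y)=\|x-y\|^2\qquad\text{for all }x,y\in X .$$

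*Proof* Choose a subgradient of $\|\cdot\|^2$ at each point of a countable dense subset of $X\setminus\{0\}$. List these functionals as $(\psi_n)$, each one infinitely often. Then
$$\limsup_n\big[\langle d,\psi_n\rangle-\tfrac14\|\psi_n\|^2\big]=\|d\|^2\qquad\text{for all }d\in X .$$
Put $\theta_n:=1-2^{-n}$ and $k_n(p,s):=\|\psi_n\|^2s/(4\theta_n)$. The associated function is $K_n(\tau,p,s)=\theta_n\tau^2/\|\psi_n\|^2$, so $K_n(\langle d,\psi_n\rangle,p,s)\le\theta_n\|d\|^2$.

Construct $S_n$ as in Lemma 3.2, requiring also $\varepsilon_n\le2^{-n-1}$. By Lemma 3.1(a) and induction, $E_{S_n}(d,y)\le\theta_{n+1}\|d\|^2$ for all $d,y$. Since $\theta_n\to1$ and each functional recurs infinitely often, (3.8) gives $E_S(d,y)=\|d\|^2$. In particular (2.1) holds with $\nu=1/4$, so $S$ is $4$-Lipschitz. $\square$

**Remark 3.4** By Fact 2.2(i), this operator satisfies $\mathcal D^h_S(x,y)\ge\|x-y\|^2$ for *every* $h\in\mathcal H(S)$. A classical distance with this lower bound, with $f$ bounded on bounded sets, exists only if $X$ has an equivalent norm with modulus of convexity of power type $2$ [2]. Theorem 3.3 applies equally to $c_0$, $\ell^1$ and $C[0,1]$.

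For a Euclidean norm one can take $S=4I$. In finite dimensions no other norm occurs, even locally.

**Proposition 3.5** *Let $\dim X<\infty$ and let $S:X\to X^*$ be continuous and monotone. If $\mathcal D_S(x,y)=\|x-y\|^2$ on $B_X\times B_X$, then the norm is Euclidean.*

*Proof* Since $\mathcal D_S(x,y)$ depends on $y$ only through $Sy$, the operator $S$ is injective on $B_X$. By invariance of domain, $S(\operatorname{int}B_X)$ is open. Fact 2.2(iii) gives $y\in\operatorname{int}B_X$ such that $S^{-1}$ has a derivative $A$ at $Sy$.

Fix $d\ne0$ and a small $t>0$, and write $u:=Sz-Sy$. Using increments of norm $2t\|d\|$ in the hypothesis, we get
$$\langle z-y,u\rangle\ge2t\|d\|\|u\|-4t^2\|d\|^2 .$$
Hence the terms with $\|u\|>4t\|d\|$ in the supremum defining $E_S(td,y)$ are negative. Dividing by $t^2$ and letting $t\to0$, we obtain
$$\|d\|^2=\sup_{\|u\|\le r}\{\langle d,u\rangle-\langle Au,u\rangle\}\qquad\text{for every }r\ge4\|d\| .$$
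Thus $\|\cdot\|^2$ is the conjugate of a quadratic form. Being finite, it is itself quadratic. $\square$

## 4 A Characterization of Bregman-Type Distances

We first realize every distance that is a countable supremum of simple pieces.

**Proposition 4.1** *Let $X$ be infinite-dimensional, $C\subset X$ nonempty and bounded, and $c>0$. Let $D:C\times C\to[0,+\infty]$ satisfy $D(x,y)\ge c\|x-y\|^2$ and*
$$D(x,y)=\sup_{n\ge1}\{\langle x-y,\psi_n\rangle-\gamma_n(y)\}, \tag{4.1}$$
*where $\psi_n\in X^*$ and the functions $\gamma_n:X\to[0,+\infty[$ are cylindrical. Then $D=\mathcal D_S$ on $C\times C$ for some maximally monotone $S:X\to X^*$ that is weak-to-norm continuous on bounded sets.*

*Proof* We may assume that each pair $(\psi_n,\gamma_n)$ occurs infinitely often. Put $\theta_n:=1-2^{-n}$ and $\varepsilon_0:=1$. We construct $S_n$ as in Lemma 3.2 so that
$$E_{S_n}(x-y,q)\le\theta_{n+1}D(x,y)\qquad\text{for }x,y\in C,\ \|q-y\|\le\varepsilon_n. \tag{4.2}$$
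This holds for $S_0=0$.

At step $n$, choose $L>0$ with $\|\psi_n\|^2/(4L)\le c\,2^{-n-2}$. Use the functional $\theta_n\psi_n$ and the profile
$$k_n(p,s):=\min\{Ls,g(p)\}+L(s-1)_+,\qquad g:=\theta_n\gamma_n+2^{-n}.$$
Let $H:=\|\psi_n\|\operatorname{diam}C$. We claim that, if $|\tau|\le H$, $|s|\le1$ and $L|s|\le2^{-n}$, then
$$K_n(\tau,p,s)\le\big(\tau-g(p)+(L+H)|s|\big)_++\frac{\tau^2}{4L}. \tag{4.3}$$

Indeed, $k_n(p,s)=Ls$. If $Ls'\le g(p)$, the corresponding term in $K_n$ is at most $(s'-s)(\tau-L(s'-s))\le\tau^2/(4L)$. Otherwise $s'>s$. Put $\alpha:=\tau-g(p)+Ls\le\tau$ and $v:=(s'-1)_+$. The term is then
$$(s'-s)(\alpha-Lv)\le(1-s+v)(\alpha-Lv)_+\le(1-s)\alpha_++\frac{\tau^2}{4L}.$$
Since $(1-s)\alpha_+\le(\alpha+H|s|)_+$, inequality (4.3) follows.

Choose $B_n\supset C+B_X$ and $\varepsilon_n$ according to (3.7), requiring also
$$\varepsilon_n\le\min\{\varepsilon_{n-1}/2,\ c\,2^{-n-2}\},\qquad \big(2\operatorname{Lip}(\gamma_n)+L+H\big)\varepsilon_n\le2^{-n}.$$
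Let $x,y\in C$, $d:=x-y$ and $\|q-y\|\le\varepsilon_n$. By Lemma 3.1(b), $\|p(q)-y\|\le2\varepsilon_n\le\varepsilon_{n-1}$ and $|s(q)|\le\varepsilon_n$. The induction hypothesis gives $E_{S_{n-1}}(d,p(q))\le\theta_nD(x,y)$, and (4.3) gives
$$\begin{aligned}K_n(\theta_n\langle d,\psi_n\rangle,p(q),s(q))&\le\theta_n\big(\langle d,\psi_n\rangle-\gamma_n(y)\big)_++c\,2^{-n-2}\|d\|^2\\&\le(\theta_n+2^{-n-2})D(x,y).\end{aligned}$$
Lemma 3.1(a) now yields (4.2).

Let $S$ be the limit operator. By (4.2) and (3.8), $\mathcal D_S\le D$ on $C\times C$. Since $k_n(y,1)-k_n(y,0)\le\theta_n\gamma_n(y)+2^{-n}$, the reverse inequality follows from (3.8) and (4.1). $\square$

The next result is the counterpart of [6, Theorem 4.1] for Bregman-type distances.

**Theorem 4.2** *Let $X$ be a separable infinite-dimensional Banach space, and let $C\subset X$ be nonempty, convex and weakly compact. Let $D:C\times C\to[0,+\infty]$ satisfy*
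$$D(x,x)=0,\qquad D(x,y)\ge\|x-y\|_0^2\qquad\text{for all }x,y\in C,$$
*where $\|\cdot\|_0$ is some continuous norm on $X$. The following statements are equivalent.*

(i) *$D$ is convex in its first argument and weakly lsc on $C\times C$.*

(ii) *$D=\mathcal D^h_T$ on $C\times C$ for some maximally monotone $S:X\rightrightarrows X^*$, some $h\in\mathcal H(S)$ and some weak-to-norm continuous $T:C\to X^*$.*

(iii) *$D=\mathcal D_S$ on $C\times C$ for some maximally monotone $S:X\to X^*$ that is weak-to-norm continuous on bounded sets.*

*Proof* The implication (iii)$\Rightarrow$(ii) is clear.

Assume (ii). Since $D$ vanishes on the diagonal, $C$ lies in the domain of $S$. The function $h$ is convex and norm lsc, hence weakly lsc. The function $(x,y)\mapsto\langle x,Ty\rangle$ is weakly continuous on $C\times C$. Thus (i) holds.

Assume (i), and suppose first that $\|\cdot\|_0=\|\cdot\|$. For $\psi\in X^*$ and $y\in C$ put
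$$G_\psi(y):=\max_{x\in C}\{\langle x-y,\psi\rangle-D(x,y)\}.$$
This function is nonnegative and bounded. It is weakly upper semicontinuous, because $C$ is weakly compact. By the Fenchel–Moreau theorem,
$$D(x,y)=\sup_{\psi\in X^*}\{\langle x-y,\psi\rangle-G_\psi(y)\}.$$

Given $y_0\in C$ and $\eta>0$, choose $\zeta_1,\dots,\zeta_m\in X^*$ such that $G_\psi(y)<G_\psi(y_0)+\eta$ whenever $y\in C$ and $\max_i|\langle y-y_0,\zeta_i\rangle|<1$. The nonnegative cylindrical function
$$\gamma(y):=G_\psi(y_0)+\eta+\Big(\sup_CG_\psi\Big)\max_i|\langle y-y_0,\zeta_i\rangle|$$
majorizes $G_\psi$ on $C$ and exceeds it by $\eta$ at $y_0$. Hence $D$ is the supremum of a family of functions of the form used in (4.1). These functions are continuous on the separable metric space $C\times C$. By the Lindelöf property, a countable subfamily has the same supremum. Proposition 4.1 gives (iii).

In general, let $Y$ be the completion of $(X,\|\cdot\|_0)$ and let $A:X\to Y$ be the inclusion. Then $A$ is a homeomorphism of $C$ onto $A(C)$ for the weak topologies. The case already proved gives an operator $S_Y$ on $Y$ realizing $D$ on $A(C)\times A(C)$. Put $S:=A^*S_YA$. Since $A$ has dense range and $S_Y$ is continuous, (1.1) gives $\mathcal D_S(x,y)=\mathcal D_{S_Y}(Ax,Ay)$. $\square$

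Under joint convexity, weak compactness is unnecessary.

**Theorem 4.3** *Let $X$ be a separable infinite-dimensional Banach space, and let $C\subset X$ be nonempty, bounded, closed and convex. Let $D:C\times C\to[0,+\infty]$ be jointly convex and lsc, with $D(x,x)=0$ and $D(x,y)\ge c\|x-y\|^2$ for some $c>0$. Then statement (iii) of Theorem 4.2 holds.*

*Proof* By the Fenchel–Moreau theorem and the Lindelöf property, $D$ is the supremum of countably many continuous affine minorants. Each of them has the form $\langle x-y,\psi\rangle-\gamma(y)$ with $\gamma$ affine. Taking $x=y$ shows that $\gamma\ge0$ on $C$, so $\gamma$ may be replaced by $\gamma_+$. Proposition 4.1 applies. $\square$

**Example 4.4** Let $C$ be the set of probability densities in $L^1[0,1]$. The bifunctions
$$\int x\log\frac xy,\qquad \int y\log\frac yx,\qquad \int(\sqrt x-\sqrt y)^2,\qquad \int\frac{(x-y)^2}{y}$$
are jointly convex and lsc. Each dominates $\frac14\|x-y\|_1^2$, by Pinsker's inequality or the Cauchy–Schwarz inequality. Hence each is, on $C\times C$, the Fitzpatrick distance of a continuous monotone operator $L^1\to L^\infty$.

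The exponent $2$ in the lower bound cannot be raised.

**Corollary 4.5** *Let $X$ be separable and infinite-dimensional, and let $q>0$. Then $\|x-y\|^q$ has the form $\mathcal D^h_T$ on $B_X\times B_X$, with $T$ point to point, if and only if $1\le q\le2$.*

*Proof* Sufficiency follows from Theorem 4.3, and convexity in $x$ forces $q\ge1$. Suppose that $q>2$. Vanishing on the diagonal gives $Tz\in Sz$. By Fact 2.2(i),
$$\langle x-z,Tz-Ty\rangle\le\|x-y\|^q\qquad\text{for }x,y,z\in B_X .$$
For $y,z\in\frac15B_X$, take the supremum over $x$ with $\|x-y\|=2\|z-y\|$. This gives $\|Tz-Ty\|\le2^q\|z-y\|^{q-1}$, so $T$ is constant on $\frac15B_X$. Then $\mathcal D_T^h(x,\cdot)$ is constant on that ball, a contradiction. $\square$

**Remark 4.6** Boundedness of $C$ cannot be omitted from Theorem 4.3. Splitting $Sz-Sy$ at the midpoint of $y$ and $z$ shows that $E_S(d,y)\le4\sup_pE_S(d/2,p)$. Hence $\|x-y\|^2+\|x-y\|^4$ is not a Fitzpatrick distance on $X\times X$. Proposition 3.5 shows that infinite dimension is also needed.

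## 5 Bounded Representations

We now ask when a representation that is bounded on bounded sets can give a distance comparable to the squared norm.

**Definition 5.1** Let $S:X\to X^*$ be maximally monotone and $h\in\mathcal H(S)$. The pair $(S,h)$ is *quadratic* if $h$ is bounded on bounded subsets of $X\times X^*$ and, for each bounded $B\subset X$, there are $c_1,c_2>0$ with
$$c_1\|x-y\|^2\le\mathcal D_S^h(x,y)\le c_2\|x-y\|^2\qquad\text{for all }x,y\in B .$$

For a classical distance, these bounds force $X$ to be isomorphic to a Hilbert space, as one sees from the Hessians of the restrictions to finite-dimensional subspaces. For Bregman-type distances the conclusion is weaker by exactly a logarithm. The iteration of second differences in the next proof follows Zygmund's classical argument [13].

**Theorem 5.2** *Let $X$ be reflexive and carry a quadratic pair. There is a constant $A$ such that, for $n\ge2$, every $n$-dimensional quotient of $X$ has Banach–Mazur distance at most $A\log n$ from $\ell_n^2$.*

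*Proof* By Fact 2.2(i), $\langle z,v\rangle-\langle z,Sz\rangle\le h(0,v)$. Hence for each $r>0$ there is $C_r$ with $\langle z,Sz\rangle\ge r\|z\|-C_r$. Thus $S$ is coercive, hence onto, and preimages of bounded sets are bounded. The lower bound on the distance makes $S$ injective. Put $R:=S^{-1}$.

Take constants $c_1$ and $c_2\ge2$ for a ball containing $R(2B_{X^*})+B_X$. Let $v,v'\in2B_{X^*}$, $y:=Rv$ and $z:=Rv'$. For $\|d\|\le1$ we have $\langle y+d-z,v'-v\rangle\le c_2\|d\|^2$. Optimizing over $d$ gives
$$\langle z-y,v'-v\rangle\ge\|v'-v\|^2/(4c_2). \tag{5.1}$$
Convexity of $h$ between $(y,v)$ and $(z,v')$ gives
$$c_1\Big\|\frac{y+z}2-R\Big(\frac{v+v'}2\Big)\Big\|^2\le\frac14\langle z-y,v'-v\rangle. \tag{5.2}$$

For $u,v\in B_{X^*}$ put $q_k:=2^k(R(v+2^{-k}u)-Rv)$. By (5.2), $c_1\|q_{k+1}-q_k\|^2\le\|q_k\|$, so
$$\|q_{k+1}\|^{1/2}\le\|q_k\|^{1/2}+\frac1{2\sqrt{c_1}} .$$
It follows that
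$$\|R(v+2^{-k}u)-Rv\|\le A_0(k+1)^22^{-k}, \tag{5.3}$$
with $A_0$ independent of $u,v,k$. In particular, $R$ is continuous on $B_{X^*}$.

Let $F\subset X^*$ have dimension $n$. Convolve $R|_F$ with a smooth probability density supported in $\frac14B_F$, and call the result $\widetilde R$. Put $g_u(v):=\langle\widetilde R'(v)u,u\rangle$, and let $Q(u)$ be the mean of $g_u$ over $\frac14B_F$. Then $Q$ is a quadratic form on $F$. By (5.1), $g_u\ge\|u\|^2/(4c_2)$ on $\frac12B_F$, so $Q(u)\ge\|u\|^2/(4c_2)$.

Let $\|u\|=1$, $k:=\lceil\log_2(4n)\rceil$ and $\tau:=2^{-k}$. For $0\le t\le\tau$ we have $\frac14B_F\subset(\frac14+\tau)B_F+tu\subset\frac12B_F$. Therefore
$$\int_{\frac14B_F}g_u\le\int_{(\frac14+\tau)B_F}\frac1\tau\int_0^\tau g_u(v+tu)\,dt\,dv .$$
By (5.3), the inner average is at most $A_0(k+1)^2$. Hence
$$Q(u)\le(1+4\tau)^nA_0(k+1)^2\le3A_0(k+1)^2 .$$
So $F$ is within distance $A\log n$ of $\ell^2_n$. The $n$-dimensional quotients of $X$ are the duals of such subspaces. $\square$

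The example showing sharpness is built on a function that behaves like $t^2\log^2|t|$ near $0$. This is the Orlicz function that occurs in the Kalton–Peck space [8]. Put
$$\ell(t):=1+\big(\log(1/|t|)\big)_+ ,$$
and define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''=\ell^2$. Below, $C$ denotes absolute constants.

**Lemma 5.3** *There is $C_0>0$ such that every real random variable $\tau$ with finitely many values and mean $m$ satisfies*
$$|\mathbb E\phi'(\tau)-\phi'(m)|^2\le C_0\big(\mathbb E\phi(\tau)-\phi(m)\big).$$

*Proof* Put
$$\Gamma(u):=\phi(m+u)-\phi(m)-\phi'(m)u\ge\tfrac12u^2\ell(|m|+|u|)^2$$
and $\delta:=(\mathbb E\,\Gamma(\tau-m))^{1/2}$. We may assume that $\delta>0$. By continuity, there is $\sigma>0$ such that $\sigma L=\delta$, where $L:=\ell(|m|+\sigma)$. Given $u\in\mathbb R$, let $k:=\max\{1,|u|/\sigma\}$.

With $\lambda(t):=\big|\log\frac{|t|}{|m|+\sigma}\big|$ we have $|\ell(t)-L|\le\lambda(t)$, and so $|\ell(t)^2-L^2|\le L(1+\lambda(t))^2$. Consider the interval $|t-m|\le k\sigma$. If $|m|\ge2k\sigma$, then $\lambda\le\log3$ there. Otherwise $|t|\le3k\sigma$ and $\lambda(t)\le\log(3k\sigma/|t|)+\log(3k)$. In both cases, integration gives
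$$|\phi'(m+u)-\phi'(m)-L^2u|\le C\delta k(1+\log k)^2 .$$

If $k>1$, then $\ell(|m|+k\sigma)\ge\max\{1,L-\log k\}\ge L/(1+\log k)$. In that case $\Gamma(u)\ge\frac12\delta^2k^2(1+\log k)^{-2}$. Since $(1+\log k)^4\le Ck$, we conclude that
$$|\phi'(m+u)-\phi'(m)-L^2u|\le C\big(\delta+\Gamma(u)/\delta\big)\qquad\text{for all }u\in\mathbb R .$$
Put $u=\tau-m$ and take expectations. $\square$

Let $w_i:=(1+\log i)^{-2}$. Let $X_w$ be the Lorentz space of null sequences with finite norm
$$\|x\|:=\Big(\sum_iw_i(x_i^*)^2\Big)^{1/2},$$
where $(x_i^*)$ is the decreasing rearrangement of $(|x_i|)$. This space is reflexive, and the unit vectors $e_i$ form a symmetric basis [9, Section 4.e].

**Theorem 5.4** *The space $X_w$ carries a quadratic pair. For some $c>0$ and every $n\ge2$, it has an $n$-dimensional quotient whose distance from $\ell_n^2$ is at least $c\log n$. In particular, $X_w$ is not isomorphic to a Hilbert space.*

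*Proof* The span of $e_1,\dots,e_n$ is the range of a projection of norm one. We have $\|e_i\|=1$ and $\|\sum_{i\le n}\pm e_i\|^2\le Cn/\log^2n$. The parallelogram identity gives the assertion about quotients.

Integration gives $|t|\ell(t)^2\le|\phi'(t)|\le5|t|\ell(t)^2$, so $\ell(\phi'(t))$ is comparable to $\ell(t)$. Hence $(\phi^*)''(t)$ is comparable to $\ell(t)^{-2}$, and $\phi^*(t)$ to $t^2\ell(t)^{-2}$. Define
$$f(x):=\sum_i\phi^*(x_i).$$

If $\|x\|\le r$, then $x_i^*\le r(1+\log i)/\sqrt i$, and therefore $\ell(x_i^*)^{-2}\le C_rw_i$. By the rearrangement inequality, $\sum_i(\phi^*)''(x_i)d_i^2\le C_r\|d\|^2$. Consequently the convex function $f$ is bounded on bounded sets and differentiable, and
$$D_f(x,y)\le C_r\|x-y\|^2\qquad\text{for }\|x\|,\|y\|\le r. \tag{5.4}$$

According to whether $x_i^*\ge1/i$ or not, we have $w_i(x_i^*)^2\le C\phi^*(x_i^*)$ or $w_i(x_i^*)^2\le i^{-2}$. Thus $\|x\|^2\le Cf(x)+2$. It follows that $f^*(v)=\sum_i\phi(v_i)$ is bounded on bounded sets. Moreover, $S:=\nabla f$ is a bijection, and its inverse $Rv=(\phi'(v_i))_i$ is bounded on bounded sets.

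Since $\|\cdot\|\le\|\cdot\|_2$, Lemma 5.3 applied to each coordinate gives
$$\|\mathbb ERv-R(\mathbb Ev)\|^2\le C_0\big(\mathbb Ef^*(v)-f^*(\mathbb Ev)\big) \tag{5.5}$$
for every random $v\in X_w^*$ with finitely many values.

Let $h$ be the convex hull of
$$g(x,v):=f(x)+f^*(v)+C_0^{-1}\|x-Rv\|^2 .$$
Consider a random pair $(x,v)$ with finitely many values and mean $(\bar x,\bar v)$. Jensen's inequality and (5.5) give
$$\mathbb Eg(x,v)\ge f(\bar x)+f^*(\bar v)+C_0^{-1}\big(\|\mathbb ERv-R\bar v\|^2+\|\bar x-\mathbb ERv\|^2\big).$$
Hence
$$\langle x,v\rangle+\frac1{2C_0}\|x-Rv\|^2\le h(x,v)\le g(x,v).$$

Thus $h$ is convex and bounded on bounded sets, so it is continuous and weakly lsc. It equals $\langle x,v\rangle$ exactly when $v=Sx$. By reflexivity, $h\in\mathcal H(S)$. Finally,
$$\frac1{2C_0}\|x-y\|^2\le\mathcal D^h_S(x,y)\le D_f(x,y)+\frac1{C_0}\|x-y\|^2 ,$$
and (5.4) shows that $(S,h)$ is quadratic. $\square$

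## References

1. Bauschke, H.H., Borwein, J.M., Wang, X.: Fitzpatrick functions and continuous linear monotone operators. SIAM J. Optim. **18**(3), 789–809 (2007)
2. Borwein, J., Guirao, A.J., Hájek, P., Vanderwerff, J.: Uniformly convex functions on Banach spaces. Proc. Amer. Math. Soc. **137**(3), 1081–1091 (2009)
3. Burachik, R.S., Dao, M.N., Lindstrom, S.B.: The generalized Bregman distance. SIAM J. Optim. **31**(1), 404–424 (2021)
4. Burachik, R.S., Dao, M.N., Lindstrom, S.B.: Generalized Bregman envelopes and proximity operators. J. Optim. Theory Appl. **190**, 744–778 (2021)
5. Burachik, R.S., Iusem, A.N.: Set-Valued Mappings and Enlargements of Monotone Operators. Springer, New York (2008)
6. Burachik, R.S., Martínez-Legaz, J.E.: On Bregman-type distances for convex functions and maximally monotone operators. Set-Valued Var. Anal. **26**(2), 369–384 (2018)
7. Fitzpatrick, S.: Representing monotone operators by convex functions. Proc. Centre Math. Anal. Austral. Nat. Univ. **20**, 59–65 (1988)
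8. Kalton, N.J., Peck, N.T.: Twisted sums of sequence spaces and the three space problem. Trans. Amer. Math. Soc. **255**, 1–30 (1979)
9. Lindenstrauss, J., Tzafriri, L.: Classical Banach Spaces I. Springer, Berlin (1977)
10. Rakotomandimby, S., Chancelier, J.-P., De Lara, M., Blondel, M.: Learning with Fitzpatrick losses. Adv. Neural Inf. Process. Syst. **37** (2024)
11. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
12. Vyas, A., Bullins, B.: Mirror-free proximal methods. arXiv:2603.20918 (2026)
13. Zygmund, A.: Smooth functions. Duke Math. J. **12**, 47–76 (1945)
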